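# Transforming Markov Equivalent Maximal Ancestral Graphs One Vertex at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal ancestral graphs (MAGs) describe causal relations when latent confounders and selection variables may be present. The listing algorithm of Wang, Du and Zhou (2024) builds a MAG by choosing, for each vertex in turn, all the edge marks at that vertex. We ask whether these choices can also be *revised* one vertex at a time without leaving the Markov equivalence class, and how many revisions are needed. We prove that two Markov equivalent MAGs that differ at $\delta\ge2$ vertices are always joined by $O(\delta\log\delta)$ such moves, all made at those vertices. This gives a transformational characterization of Markov equivalence that allows selection variables, a setting in which single-edge changes are known to fail. The logarithm is necessary: the worst-case distance on $d$ vertices is $\Theta(d\log\omega)$, where $\omega\ge2$ bounds the size of a clique of circle edges. Selection variables can also provide shortcuts, since some pairs of DAGs need $\Omega(d\log d)$ moves if undirected edges are forbidden and at most $2d$ otherwise. Our sequence is computable in polynomial time, whereas finding a shortest one is NP-hard.

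## 1. Introduction

Observational data generally determine a causal graph only up to its *Markov equivalence class (MEC)*. For directed acyclic graphs (DAGs), Chickering (1995) showed that any two members of a MEC are linked by reversals of covered edges. This *transformational characterization* reduces statements about a whole class to statements about one reversal. It also lets us explore a class from any one member.

With latent confounders and selection variables, DAGs are replaced by *maximal ancestral graphs* (Richardson & Spirtes, 2002). Zhang & Spirtes (2005) proved that single mark changes connect equivalent MAGs without undirected edges, that is, without selection variables. They and Tian (2005) observed that this fails in general. For example, one arrowhead added to an undirected triangle makes the graph non-ancestral. Zhang and Spirtes suggested that the undirected part might have to be reoriented as a whole.

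This obstacle led Wang, Du & Zhou (2024) to list MAGs in another way. Starting from the partial ancestral graph, they recursively apply *local transformations*, each of which fixes all the marks at one vertex. In their search tree, two MAGs are related only through a partially oriented common ancestor.

Their unit of work suggests a direct relation between the MAGs themselves. A *local move* replaces the marks at one vertex and keeps every other mark. The undirected triangle is no obstacle to local moves, because both arrowheads at a vertex can be added together. We therefore ask:

> *Is every MEC of MAGs connected by local moves, and if so, how far apart can two of its members be?*

One might expect a bounded number of moves per vertex to suffice, since the listing algorithm visits each vertex once. This is false, but only by a logarithmic factor. We make three contributions.

1. We give a necessary and sufficient graphical condition for a local move to preserve Markov equivalence (Thm. 1).
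2. We connect any two equivalent MAGs by at most $\delta(16\lceil\log_2\omega\rceil+10)$ such moves, touching only the $\delta$ vertices at which they differ (Thm. 2). To our knowledge, this is the first transformational characterization that covers selection variables. Even without them, earlier sequences can have quadratic length and can alter vertices at which the two MAGs agree.
3. We prove a matching lower bound, show that undirected edges can save a logarithmic factor, and show that computing the exact distance is NP-hard (Thms. 3 and 4).

## 2. Preliminary

A *mixed graph* is a simple graph with edges of the types $\to$, $\leftrightarrow$ and $-$. Each end of an edge has a *mark*, either an arrowhead or a tail, and $\ast$ stands for an arbitrary mark. A vertex *carries an arrowhead* if some mark at it is an arrowhead. The graph is *ancestral* if it has no directed cycle, no directed path between the ends of a bi-directed edge, and no end of an undirected edge that carries an arrowhead. A *MAG* is an ancestral graph in which every non-adjacent pair can be m-separated. MAGs with the same m-separations are *Markov equivalent*.

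The *partial ancestral graph (PAG)* $\mathcal P$ of a MEC shows the marks shared by all members and has circles elsewhere. An edge with two circles is a *circle edge*.

A path $\langle V_0,\dots,V_m\rangle$ is a *tail path* if each edge $V_iV_{i+1}$ has a tail at $V_i$. It is a *collider path* if both of its marks at each inner vertex are arrowheads. Single edges count as collider paths. A collider path is *inducing* if each inner vertex is an ancestor of an endpoint.

A path *contains* another path if the latter is a subsequence with the same endpoints. A collider path is *minimal* if it contains no other collider path. Thus two graphs have the same minimal collider paths exactly when every collider path of either contains a collider path of the other. Such graphs have the same skeleton. They also have the same *unshielded colliders*, which are the minimal collider paths on three vertices.

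We use four facts. The first is immediate from the definition of an ancestral graph.

**Fact 1.** In an ancestral graph, a tail path whose first vertex carries an arrowhead is directed. Consequently, if a tail path leads from $A$ to a neighbor $B$, then the edge $AB$ has a tail at $A$.

**Fact 2** (Richardson & Spirtes, 2002, Thm. 4.2). An ancestral graph is a MAG if and only if no inducing path joins two non-adjacent vertices.

**Fact 3** (Zhao, Zheng & Liu, 2005). Two MAGs are Markov equivalent if and only if they have the same minimal collider paths.

**Fact 4** (balanced property; Zhang, 2008, Lemma A.1). If $A\ast\!\!\to B\circ\!\!-\!\!\ast\, C$ in a PAG, then $A\ast\!\!\to C$. If moreover $A\to B$, then the edge $AC$ has no arrowhead at $A$.

An *acyclic moral orientation (AMO)* of an undirected graph is an acyclic orientation in which the parents of each vertex form a clique. A graph with an AMO is chordal, because some vertex of any chordless cycle of length at least four would have two non-adjacent parents.

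## 3. The Proposed Method

Throughout this section, $\mathcal M$ and $\mathcal M'$ are distinct Markov equivalent MAGs with PAG $\mathcal P$, unless stated otherwise. Let $\mathbf\Delta$ be the set of vertices at which some mark differs, and let $\delta=|\mathbf\Delta|$. Let $\omega\le\delta$ be the largest size of a subset of $\mathbf\Delta$ whose vertices are pairwise joined by circle edges of $\mathcal P$. All proofs are in Appendix A.

### 3.1. An Overview of the Method

**Definition 1.** A *local move at $X$* changes some of the marks at $X$ and nothing else. The distance $\mathrm{dist}(\mathcal M,\mathcal M')$ is the least number of local moves leading from $\mathcal M$ to $\mathcal M'$ through MAGs in their MEC.

Clearly $\mathrm{dist}(\mathcal M,\mathcal M')\ge\delta$. An upper bound faces three difficulties.

The first is to recognize which moves stay in the MEC (Sec. 3.2). The second is to handle undirected and bi-directed edges without touching vertices outside $\mathbf\Delta$. We do this in at most $2\delta$ moves, after which the two graphs differ only in the orientation of a chordal graph (Sec. 3.3). The third is that this chordal graph may have quadratically many edges to reverse. We reverse them in batches, following a divide-and-conquer schedule (Sec. 3.4).

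### 3.2. Legitimate Local Moves

**Definition 2.** The arrowhead at $X$ on $X\leftarrow\!\!\ast\, B$ is *protected* in a mixed graph if there is a collider path $\langle V_0,\dots,V_r,X,B\rangle$, $r\ge0$, such that $V_0$ is not adjacent to $B$ and $V_1,\dots,V_r$ are parents of $B$. A local move from a MAG $\mathcal M$ to a graph $G$ is *legitimate* if

1. $G$ is ancestral;
2. no removed arrowhead is protected in $\mathcal M$; and
3. no added arrowhead is protected in $G$.

**Theorem 1.** *A local move from a MAG $\mathcal M$ yields a MAG Markov equivalent to $\mathcal M$ if and only if it is legitimate.*

*Remark 1.* Thm. 1 extends the single-mark criteria of Zhang & Spirtes (2005) and Tian (2005). Protection can be tested in polynomial time by searching from $X$ along bi-directed edges through the parents of $B$.

When the two sets of arrowheads are nested, one move per vertex is enough.

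**Proposition 1.** *If every arrowhead of $\mathcal M$ is present in $\mathcal M'$, then the two are joined by legitimate moves, exactly one at each vertex of $\mathbf\Delta$ and none elsewhere. Every graph on the way has all the arrowheads of $\mathcal M$.*

### 3.3. Reduction to a Chordal Graph

**Definition 3.** Write $U\preceq V$ if $U=V$, or if there is a path from $U$ to $V$ on which each edge has a tail at its first end in at least one of $\mathcal M,\mathcal M'$.

- The *join* $\mathcal J$ has the skeleton of $\mathcal M$, with a tail at $U$ on the edge $UV$ exactly when $U\preceq V$.
- A *cell* is an equivalence class of the relation $U\preceq V\preceq U$. The undirected edges of $\mathcal J$ are thus the edges inside cells.
- A cell is *active* if it has at least two vertices and contains no undirected edge of $\mathcal M$ or $\mathcal M'$.
- $H$ is the undirected graph formed by the active cells and the edges inside them.

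For an AMO $D$ of $H$, let $\mathcal J(D)$ be $\mathcal J$ with the edges of $H$ oriented as in $D$.

The join need not be ancestral, but its orientations $\mathcal J(D)$ are.

**Proposition 2.**

1. *Every vertex of $H$ is in $\mathbf\Delta$, and $\mathcal J$ has the marks of $\mathcal M$ at every vertex outside $\mathbf\Delta$.*
2. *For every AMO $D$ of $H$, the graph $\mathcal J(D)$ is a MAG Markov equivalent to $\mathcal M$.*
3. *Orienting $H$ along a topological order of the directed edges of $\mathcal M$ gives an AMO $D_{\mathcal M}$, and every arrowhead of $\mathcal J(D_{\mathcal M})$ is present in $\mathcal M$. The same holds for $\mathcal M'$.*

It remains to pass from one AMO to another. We use a generalization of covered edges.

**Definition 4.** A *block* of an AMO is a clique $\mathbf B$ whose vertices all have the same parents outside $\mathbf B$.

**Proposition 3.** *Let $D'$ arise from an AMO $D$ of $H$ by reorienting the edges inside a block $\mathbf B$ along any linear order. Then $D'$ is an AMO, and $\mathcal J(D)$ and $\mathcal J(D')$ are joined by at most $2|\mathbf B|$ legitimate moves at vertices of $\mathbf B$. These moves create no undirected edge.*

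### 3.4. MAG Transformation Algorithm

Suppose $H$ has $n\ge1$ vertices and clique number $\kappa$. We number its vertices $n,n-1,\dots,1$ by lexicographic depth-first search (Corneil & Krueger, 2008). Explicitly, the next number goes to an unnumbered vertex that maximizes $\sum_e2^{-e}$, where $e$ ranges over the numbers of its already numbered neighbors. We identify vertices with their numbers.

An edge $u\to w$ is *ascending* if $u<w$. Let $D^*$ be the orientation with no ascending edge. To *sort* a block is to reverse all ascending edges inside it.

For an input AMO $D$, let $f(w)$ be the least parent of $w$ in $D$, or $\infty$ if there is none. The function $f$ is never updated. The *span* of an edge $u\to w$ in the current orientation is
$$[u,w]=\{u,w\}\cup\{z: u\to z\to w\}.$$

> **Algorithm 1** BLOCKSORT
>
> **Require:** an AMO $D$ of $H$
>
> Cut $1,\dots,n$ into consecutive intervals of length $\kappa$, the last possibly shorter. Call VISIT on each, from left to right.
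>
> **function** VISIT($\{i,\dots,j\}$)
> 1. Call a current edge $u\to w$ *due* if $u\le j<w$ and $f(w)\le i$.
> 2. Compute the inclusion-maximal spans of due edges, and sort each of them.
> 3. If $i<j$, call VISIT on the left half of the interval and then on the right half.

**Proposition 4.** *Every set sorted by Alg. 1 is a block when it is sorted. The algorithm ends with $D^*$, and the sizes of the sorted sets sum to at most $n(4\lceil\log_2\kappa\rceil+2)$.*

> **Algorithm 2** MAGTRANSFORM
>
> **Require:** Markov equivalent MAGs $\mathcal M,\mathcal M'$
> 1. Compute $\mathcal J$, $H$ and the numbering of $H$.
> 2. Move from $\mathcal M$ to $\mathcal J(D_{\mathcal M})$ by Prop. 1.
> 3. If $H$ is non-empty, run Alg. 1 on $D_{\mathcal M}$ and realize each sort by Prop. 3.
> 4. Carry out Steps 2 and 3 for $\mathcal M'$, and append the reverse of that sequence.

**Theorem 2.** *Alg. 2 runs in polynomial time and transforms $\mathcal M$ into $\mathcal M'$ by at most*
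$$\delta\,\big(16\lceil\log_2\omega\rceil+10\big)$$
*legitimate local moves, all at vertices of $\mathbf\Delta$. If neither MAG has an undirected edge, then no intermediate graph has one.*

**Corollary 1.** *Two MAGs, possibly with undirected edges, are Markov equivalent if and only if a sequence of legitimate local moves transforms one into the other.*

*Remark 2.* Moves that change a bounded number of marks cannot give such a result. Any other MAG equivalent to the complete undirected graph on $d$ vertices has a vertex that carries an arrowhead. A childless descendant of that vertex carries $d-1$ arrowheads.

Because only vertices of $\mathbf\Delta$ are moved, Thm. 2 respects *local background knowledge* (Wang, Qin & Zhou, 2023), which fixes all the marks at some vertices. For a vertex set $\mathbf W$, let $[\mathcal M]_{\mathbf W}$ consist of the MAGs equivalent to $\mathcal M$ that have its marks at $\mathbf W$. Each node of the search tree of Wang, Du & Zhou (2024) represents a set of this form.

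**Corollary 2.** *Let $\mathcal M$ be any MAG.*

1. *The set $[\mathcal M]_{\mathbf W}$ is connected by legitimate moves outside $\mathbf W$. It can be listed without repetition so that consecutive MAGs differ at no more than three vertices.*
2. *We have $[\mathcal M]_{\mathbf W}=\{\mathcal M\}$ if and only if $\mathbf W$ contains every vertex at which $\mathcal M$ admits a legitimate move. Hence there is a unique minimal set of vertices whose marks identify $\mathcal M$ within its MEC.*

## 4. Related Works

The closest work is Zhang & Spirtes (2005), which treats MAGs without undirected edges. They first remove all non-invariant bi-directed edges and then reverse edges one at a time. Sec. 3.3 follows this two-stage plan, with a reduction that depends on the pair of MAGs. They conjectured that only differing *marks* ever need to be changed (see also Tian, 2005). Thm. 2 proves the analogous statement for *vertices* and allows selection variables. We make no claim about the conjecture for marks.

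Our join is a transitively closed variant of the joined graph of Ali & Richardson (2002). Prop. 2(2) parallels the construction of a MAG from a PAG in Zhang (2008), which Wang, Du & Zhou (2024) extend to local transformations.

Wang, Du & Zhou (2025) list MAGs with polynomial delay, and Wang & Zhou (2026) show that orientation under general background knowledge is NP-hard. These results concern the completion of partially oriented graphs, not distances between MAGs. Wienöbst et al. (2023) order DAGs, and MAGs without selection variables, so that consecutive graphs differ in at most three edges. The ordering in Cor. 2(1) comes from their argument, and we claim no improvement in delay.

Two ideas are borrowed from data structures. Reordering larger batches less often resembles the offline list-update strategy of Munro (2000). The recurrence behind Thm. 3 resembles the lower bound for answering range queries with two stored intervals (Alon & Schieber, 1987).

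## 5. Lower Bounds

We evaluate the method by proving that its worst-case length cannot be improved by more than a constant factor.

The *ladder* $L_k$ consists of two cliques $\{A_1,\dots,A_k\}$ and $\{B_1,\dots,B_k\}$, together with a *rung* $A_qB_p$ for all $p\le q$. Its clique number is $k+1$. The order $A_1,\dots,A_k,B_1,\dots,B_k$ and its reverse both induce AMOs.

Take $c$ disjoint ladders. Let $\mathcal D$ orient all of them by the first order, and let $\mathcal D'$ orient them by the reverse order. Obtain $\mathcal D_+$ and $\mathcal D'_+$ by adding two non-adjacent vertices as parents of all ladder vertices. Each of the two pairs consists of Markov equivalent DAGs, with $\delta=2ck$ and $\omega=k+1$.

**Theorem 3.** *Let $k$ be a power of two.*

1. $\mathrm{dist}(\mathcal D_+,\mathcal D'_+)\ge\delta\,(1+\tfrac14\log_2k)$.
2. *We have $\mathrm{dist}(\mathcal D,\mathcal D')\le2\delta$. However, every sequence of legitimate moves from $\mathcal D$ to $\mathcal D'$ that avoids undirected edges has length at least $\delta\,(1+\tfrac14\log_2k)$.*

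**Corollary 3.** *Let $d\ge4$ and $2\le\omega\le d$. Among MECs on $d$ vertices whose cliques of circle edges have at most $\omega$ vertices, the largest distance between two members lies between*
$$\tfrac{d}{16}(1+\log_2\omega)\qquad\text{and}\qquad d\,\big(16\lceil\log_2\omega\rceil+10\big).$$

Since the distance is at least $\delta$, Alg. 2 is within a factor $O(1+\log\omega)$ of optimal on every input. Exact optimization is hard.

**Theorem 4.** *Computing $\mathrm{dist}(\mathcal M,\mathcal M')$ is NP-hard, even when the skeleton is complete.*

## 6. Conclusion

Changing the marks at one vertex is enough to connect every MEC of MAGs, including those with selection variables. Only the vertices at which two MAGs differ need to be moved, and the worst-case number of moves is $\Theta(d\log\omega)$. It remains open whether a superlinear distance always requires a large induced ladder, and whether the distance can be approximated within a constant factor.

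## A. Proofs

### A.1. Proof of Theorem 1

We first give two supporting results. The second removes the need to check maximality anywhere else.

**Lemma 1.** *Let $G,G'$ be ancestral graphs with the same skeleton and unshielded colliders. Let $\langle U_0,\dots,U_m\rangle$ be a shortest tail path from $U_0$ to $U_m$ in $G$. If $U_0U_1$ has a tail at $U_0$ in $G'$, then the path is a tail path in $G'$.*

*Proof.* The vertices $U_{i-1}$ and $U_{i+1}$ are non-adjacent, since otherwise Fact 1 gives a shorter tail path. Hence no $U_i$ is a collider on the path in $G'$. Suppose that, in $G'$, the edge $U_{i-1}U_i$ has a tail at $U_{i-1}$ while $U_iU_{i+1}$ has an arrowhead at $U_i$. The first edge cannot be undirected, so $U_i$ is a collider, a contradiction. The claim follows by induction on $i$. ∎

**Lemma 2.** *An ancestral graph $G$ with the same minimal collider paths as a MAG $\mathcal M$ is a MAG Markov equivalent to $\mathcal M$.*

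*Proof.* By Facts 2 and 3, it suffices to exclude an inducing path in $G$ between non-adjacent vertices $A,B$. Let $h(V)$ be the length of a shortest directed path in $G$ from $V$ to $\{A,B\}$. Suppose an inducing path $\pi=\langle V_0=A,\dots,V_m=B\rangle$ exists, and choose it to minimize the sum of $h$ over its inner vertices. Then $\pi$ is a minimal collider path of $G$, so it is a collider path of $\mathcal M$.

Fix an inner vertex $V_s$. Let $V_s\to R$ be the first edge of a shortest directed path $\rho$ in $G$ from $V_s$ to $\{A,B\}$. We claim that $V_sR$ has a tail at $V_s$ in $\mathcal M$. Suppose it has an arrowhead there.

Assume first that $R\notin\{V_0,\dots,V_s\}$. Let $j<s$ be the largest index such that $j=0$ or $V_j$ is not a parent of $R$ in $G$. The collider path $\langle V_j,\dots,V_s,R\rangle$ of $\mathcal M$ contains a collider path of $G$. The penultimate vertex of the latter cannot be one of the parents $V_{j+1},\dots,V_s$ of $R$, so $V_j$ is adjacent to $R$.

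In $G$, the edge $V_jR$ has an arrowhead at $R$. Otherwise $\langle V_{j+1},R,V_j\rangle$ would be a tail path, contradicting Fact 1 and $V_j\ast\!\!\to V_{j+1}$. If $j>0$, the edge is therefore bi-directed. Thus $\langle V_0,\dots,V_j,R\rangle$ is a collider path of $G$ that ends with an arrowhead at $R$.

Symmetrically, if $R\notin\{V_s,\dots,V_m\}$, there is such a path $\langle V_m,\dots,V_{j'},R\rangle$ with $j'>s$. If $R$ lies on $\pi$, one of these two constructions applies and shortens $\pi$, contradicting minimality. Otherwise both apply, and they combine into an inducing path that uses $R$ and omits $V_s$. Its sum is smaller, because $h(R)=h(V_s)-1$. This proves the claim.

As $V_s$ carries an arrowhead in $G$, the path $\rho$ is a shortest tail path there. By Lemma 1 and Fact 1, $\rho$ is directed in $\mathcal M$. This holds for every $s$, so $\pi$ is inducing in $\mathcal M$, contradicting Fact 2. ∎

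*Proof of Theorem 1.* Let the move be at $X$. Write $G,G'$ for the graphs before and after it, in either order.

For "only if", suppose both are equivalent MAGs and $\langle V_0,\dots,V_r,X,B\rangle$ protects an arrowhead in $G$. This path contains a collider path of $G'$. The penultimate vertex of the latter is not $V_0$, which is not adjacent to $B$. Nor is it one of $V_1,\dots,V_r$, which are parents of $B$ in both graphs. Hence it is $X$, and the arrowhead is also in $G'$.

For "if", by Lemma 2 and symmetry it suffices to show that each collider path $\pi$ of $G$ contains one of $G'$. We may assume that $\pi$ is not itself a collider path of $G'$. Then $X$ is an inner vertex, with neighbors $A,B$ on $\pi$ such that $XB$ has a tail at $X$ in $G'$. If $B\to A$, then by Fact 1 the edge $XA$ also has a tail at $X$ in $G'$, and we exchange the names $A$ and $B$. So we may assume that $B$ is not a parent of $A$.

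Write $\pi=\langle V_0,\dots,V_r=A,X,B,\dots\rangle$. Let $j\le r$ be the largest index such that $j=0$ or $V_j$ is not a parent of $B$. The arrowhead at $X$ on $XB$ is not protected in $G$, so $V_j$ is adjacent to $B$.

- If $j<r$, the edge $V_jB$ has an arrowhead at $B$. Otherwise the tail path $\langle V_{j+1},B,V_j\rangle$ contradicts Fact 1.
- If $j=r$, the edge has an arrowhead at $B$ or is undirected. In the latter case neither end carries an arrowhead, so $\pi=\langle A,X,B\rangle$. Then $\pi$ contains the edge $AB$ and we are done.

In the remaining cases $V_j\ast\!\!\to B$, and this edge is bi-directed if $j>0$. Deleting the vertices between $V_j$ and $B$ from $\pi$ leaves a collider path of $G$ that avoids $X$. It is also a collider path of $G'$. ∎

### A.2. Proof of Proposition 1

Order the vertices that carry an arrowhead in $\mathcal M'$ so that children in $\mathcal M'$ precede their parents. These vertices include $\mathbf\Delta$. For an initial segment $\mathbf U$, let $G$ have the marks of $\mathcal M'$ at $\mathbf U$ and those of $\mathcal M$ elsewhere. By Thm. 1, it suffices to show that every such $G$ is in the MEC.

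If $V\in\mathbf U$ has a tail on $VW$ in $G$, then $V\to W$ in $\mathcal M'$, so $W\in\mathbf U$. Hence every tail path of $G$ that starts in $\mathbf U$ stays in $\mathbf U$ and is directed in both $G$ and $\mathcal M'$.

If $G$ is not ancestral, it has an edge $V\leftarrow\!\!\ast\,W$ such that $V$ lies on an undirected edge or has a directed path to $W$. For $V\in\mathbf U$, this is excluded by the previous paragraph and the ancestrality of $\mathcal M'$. For $V\notin\mathbf U$, the arrowhead is in $\mathcal M$, as is every tail of $G$. This contradicts the ancestrality of $\mathcal M$ or Fact 1. So $G$ is ancestral.

Each collider path of $\mathcal M$ is one of $G$. Each collider path of $G$ is one of $\mathcal M'$, and therefore contains one of $\mathcal M$. Lemma 2 applies. ∎

### A.3. Proof of Proposition 2

By definition, every arrowhead of $\mathcal J$ is in both $\mathcal M$ and $\mathcal M'$.

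**Lemma 3.** *Every arrowhead of $\mathcal P$ is in $\mathcal J$. Hence every minimal collider path of $\mathcal M$ is a collider path of $\mathcal J$.*

*Proof.* If the first claim fails, $\mathcal P$ has a path $\langle V_0,\dots,V_m\rangle$ such that $V_m\ast\!\!\to V_0$ and no edge $V_iV_{i+1}$ has an arrowhead at $V_i$. Choose a shortest such path, over all choices of endpoints. Clearly $m\ge2$.

By Fact 1, some edge $V_iV_{i+1}$ has a circle at $V_i$. Take the least such $i$. If $i=0$, Fact 4 gives $V_m\ast\!\!\to V_1$, and we can delete $V_0$. If $i>0$, then $\langle V_0,\dots,V_i\rangle$ is directed in every member of the MEC by Fact 1, so $V_{i-1}\to V_i$ in $\mathcal P$. Fact 4 then gives an edge $V_{i-1}V_{i+1}$ with no arrowhead at $V_{i-1}$, and we can delete $V_i$. Both cases contradict the choice of the path.

The second claim follows from the first and Fact 3. ∎

**Lemma 4.** *If $U,V$ lie in the same cell and $W\ast\!\!\to U$ in $\mathcal J$, then $W\ast\!\!\to V$ in $\mathcal J$, with the same mark at $W$.*

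*Proof.* The vertex $W$ is outside the cell. A path witnessing $V\preceq U$ stays inside the cell. By induction backwards along it, we may assume that $VU$ is an edge with a tail at $V$ in $\mathcal M$ or $\mathcal M'$. In that graph $W\ast\!\!\to U$, so $V\to U$.

If $V$ and $W$ were non-adjacent, this would be an unshielded collider. Lemma 3 would then give $V\ast\!\!\to U$ in $\mathcal J$, contradicting $U\preceq V$. So they are adjacent. The marks agree because the marks on an edge of $\mathcal J$ depend only on the cells of its ends. ∎

*Proof of Proposition 2.* **(1)** Let $X\notin\mathbf\Delta$. By Lemma 1, the set of vertices reachable from $X$ by tail paths, including $X$, is the same in $\mathcal M$ and $\mathcal M'$. This set is closed under following tail paths of either graph, so it contains every $V$ with $X\preceq V$. By Fact 1, each tail of $\mathcal J$ at $X$ is a tail of $\mathcal M$. Thus the marks at $X$ agree.

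Suppose $X$ lies in a cell with at least two vertices. Some $V$ in that cell has a tail on $VX$ in $\mathcal M$ or $\mathcal M'$. The mark at $X$ on this edge is a tail in $\mathcal J$, hence in both MAGs. So the edge is undirected in one of them, and the cell is not active.

**(2)** Directed edges of $\mathcal J(D)$ follow $\preceq$. A directed cycle would therefore lie in one cell, contradicting the acyclicity of $D$. The ends of a bi-directed edge are incomparable under $\preceq$, so no directed path joins them.

An undirected edge of $\mathcal J(D)$ lies in a cell that contains an undirected edge of $\mathcal M$ or $\mathcal M'$. The ends of the latter edge carry no arrowhead in $\mathcal J$. By Lemma 4 no vertex of that cell does, and $D$ adds none there. Hence $\mathcal J(D)$ is ancestral.

By Lemma 3, each collider path of $\mathcal M$ contains one of $\mathcal J(D)$. Conversely, we show that each minimal collider path $\pi$ of $\mathcal J(D)$ is a collider path of $\mathcal J$, hence of $\mathcal M$. If not, $\pi$ includes $V\to Z\leftarrow\!\!\ast\,Y$ with $V\to Z$ in $D$, and $V$ is an endpoint.

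- If $Y$ is in the cell of $Z$, then $Y\to Z$ in $D$. So $Y$ is the other endpoint and is adjacent to $V$.
- Otherwise Lemma 4 gives $Y\ast\!\!\to V$, with the same mark at $Y$ as on $YZ$.

In both cases $Z$ can be deleted, contradicting minimality. Lemma 2 now applies.

**(3)** Each edge of $H$ is directed or bi-directed in $\mathcal M$, so every arrowhead of the acyclic orientation $D_{\mathcal M}$ is in $\mathcal M$. Two non-adjacent parents in $D_{\mathcal M}$ would form an unshielded collider of $\mathcal M$ inside a cell. This contradicts Lemma 3. ∎

### A.4. Proof of Proposition 3

No directed path of $D$ leaves $\mathbf B$ and returns, since its last vertex before returning would be a parent of its starting vertex. Hence $D'$ is acyclic. The block and its common outside parents form a clique, and the parent sets of other vertices do not change. So $D'$ is an AMO, and $\mathbf B$ is a block of it.

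By Def. 4 and Lemma 4, $\mathcal J(D)$ has the following property.

> (†) If $Y\notin\mathbf B$ and $Y\ast\!\!\to V$ for some $V\in\mathbf B$, then $Y\ast\!\!\to V'$ for all $V'\in\mathbf B$, with the same mark at $Y$.

Let $G$ be $\mathcal J(D)$ with every edge inside $\mathbf B$ made bi-directed. No undirected edge meets $\mathbf B$. A directed path of $G$ between two vertices of $\mathbf B$ would have its penultimate vertex outside $\mathbf B$, and (†) would give a directed cycle in $\mathcal J(D)$. So $G$ is ancestral.

Every collider path of $\mathcal J(D)$ is one of $G$. Conversely, consider a collider path of $G$. If it has at most one vertex in $\mathbf B$, it is a collider path of $\mathcal J(D)$. Otherwise, let $V$ and $V'$ be its first and last vertices in $\mathbf B$. If both are endpoints, the path contains the edge $VV'$. If not, by symmetry $V$ has a predecessor $Y$, and $Y\ast\!\!\to V$. By (†), jumping from $Y$ to $V'$ gives a collider path with only one vertex in $\mathbf B$.

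By Lemma 2, $G$ is in the MEC. It has all the arrowheads of $\mathcal J(D)$ and $\mathcal J(D')$, and it differs from them only at vertices of $\mathbf B$. Apply Prop. 1 twice. ∎

### A.5. Proof of Proposition 4

**Lemma 5.**

1. *If $x<y<w$ and $x$ is adjacent to $w$, there is an increasing path from $y$ to $w$ with no inner vertex adjacent to $x$.*
2. *The higher-numbered neighbors of each vertex form a clique. Hence $D^*$ is an AMO.*

*Proof.* (1) If $y$ is adjacent to $w$, take that edge. Otherwise, consider the moment when $y$ was chosen in preference to $x$. The vertex $w$ contributed $2^{-w}$ to the score of $x$ and nothing to that of $y$. The vertices above $w$ contributed less than $2^{-w}$ in total to the score of $y$. So some $e$ with $y<e<w$ is adjacent to $y$ but not to $x$. Repeat with $e$ in place of $y$.

(2) Suppose $x$ has non-adjacent higher neighbors $y<w$. Take the path from (1) and shorten it to a chordless path. Together with $x$, it forms a chordless cycle of length at least four. But $H$ has an AMO and is therefore chordal. ∎

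Call an AMO *$i$-ready* if each of its ascending edges is an edge of the input $D$ and starts at a vertex $\ge i$.

**Lemma 6.** *In an $i$-ready AMO, the span of an ascending edge $u\to w$ with $f(w)\le i$ is a block.*

*Proof.* We first show that every parent $y$ of a vertex $z\in[u,w]\setminus\{w\}$ is a parent of $w$. Since $y\to z\to w$, it suffices by acyclicity to show that $y$ is adjacent to $w$. Suppose it is not.

Then $y\ne u$. Also $y$ is adjacent to $u$, because either $z=u$ or both are parents of $z$. As $u<w$, Lemma 5(2) at $u$ gives $y<u<w$. The same lemma at $z$ then gives $y<z$. So $y\to z$ is ascending, which means that $y\ge i$ and that $y\to z$ is in $D$. Since $D$ is an AMO, it follows that $z\to w$ is in $D$.

Let $x=f(w)$. Then $x\le i\le y$, and $x\ne y$ because $x$ is adjacent to $w$. Lemma 5(1) yields a chordless path from $w$ to $y$ whose inner vertices are distinct from and non-adjacent to $x$. It has at least one inner vertex. Since $x\to w$ in the AMO $D$, the first edge of this path points away from $w$ in $D$. As the path is chordless, so does each later edge. Thus $D$ contains $w\to\cdots\to y\to z\to w$, a contradiction.

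The vertex $w$ and its parents form a clique, linearly ordered by the current AMO, and $[u,w]$ is its final segment starting at $u$. By what we just proved, the outside parents of each vertex of $[u,w]$ are exactly the remaining vertices of this clique. ∎

**Lemma 7.** *Suppose VISIT$(I)$, with $I=\{i,\dots,j\}$, starts with an $i$-ready AMO. Let $\mathbf Z$ be the union of the spans of the due edges.*

1. *Distinct maximal spans are disjoint.*
2. *Each $z\in\mathbf Z\setminus I$ satisfies $z>j$ and has a parent $u\in I$ at which a due edge starts.*
3. $|\mathbf Z|\le|I|+\kappa-1$.

*Proof.* (1) Suppose the spans of due edges $u\to w$ and $u'\to w'$ share a vertex $z$. Then $u'$ is $z$ or a parent of $z$, and $u'\le j<w$. Lemma 6 gives $u'\to w$, and symmetrically $u\to w'$. Both edges are due.

By Lemma 5(2), $w$ and $w'$ are equal or adjacent. Say $w'=w$ or $w'\to w$. Then $w'\in[u,w]$, so all parents of $w'$ are parents of $w$, and $[u',w']\subseteq[u',w]$. The spans $[u,w]$ and $[u',w]$ are final segments of one ordered clique. The larger of them contains both original spans. So the original spans are equal if both are maximal.

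(2) Let $z\in[u,w]$ with $u\to w$ due. Readiness gives $u\in I$. It also gives $z\ge i$, since otherwise $z\to w$ would be an ascending edge starting below $i$. So if $z\notin I$, then $z>j$ and $u\to z$.

(3) We may assume that some edge is due. Let $u^*\to w^*$ be a due edge with $u^*$ largest, and put $x=f(w^*)$. We show that each $z\in\mathbf Z\setminus I$ is adjacent to $u^*$. Take $u$ as in (2). There is nothing to prove if $u=u^*$.

If $u<u^*$, then $x\le i\le u<u^*$. The vertices $x$ and $u^*$ are adjacent, being parents of $w^*$ in $D$. Hence there is an increasing path from $u$ to $u^*$: a single edge if $x=u$, and the path of Lemma 5(1) otherwise. The vertex $z>j$ is adjacent to $u$. By Lemma 5(2), it is adjacent to each vertex of this path in turn.

Finally, $u^*$ has at most $\kappa-1$ higher neighbors. ∎

*Proof of Proposition 4.* **Correctness.** We show by induction on $j-i$ that VISIT$(\{i,\dots,j\})$ turns an $i$-ready AMO into a $(j+1)$-ready one. By Lemmas 6 and 7(1), Step 2 sorts disjoint blocks. Sorting one does not change the parent sets in another, so each is still a block when sorted. By Prop. 3 the result is an AMO. Sorting creates no ascending edge, so this AMO is $i$-ready and has no due edge.

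If $i=j$, every ascending edge $i\to w$ was due, since it is in $D$ and so $f(w)\le i$. If $i<j$, apply the induction hypothesis to the two halves. The input is $1$-ready, so the output is $(n+1)$-ready and equals $D^*$.

**Cost.** The last top-level interval has no due edge, as it ends at $n$. Every other top-level interval $I$ has length $\kappa$, so Step 2 sorts at most $2|I|$ vertices by Lemma 7(3). The top level therefore costs at most $2n$.

Now let $I'$ be a half of $I=\{i,\dots,j\}$, and let $z\notin I$ be sorted in Step 2 of VISIT$(I')$. By Lemma 7(2), $z>j$ and there is an ascending edge $u\to z$ with $u\in I'$. This edge survived Step 2 of VISIT$(I)$, so $f(z)>i$. It is an edge of $D$, so $f(z)\le u\le j$. Hence Step 2 of VISIT$(I')$ sorts at most
$$|I|+|\{z:f(z)\in I\}|$$
vertices. Intervals at the same depth are disjoint, and each has at most two halves. So each depth below the top costs at most $4n$. There are at most $\lceil\log_2\kappa\rceil$ such depths. ∎

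### A.6. Proofs of Theorem 2 and Corollaries 1 and 2

*Proof of Theorem 2.* Any vertex of $H$ can be numbered first, and it is then a source of $D^*$. So each edge of $H$ receives each direction in some AMO. By Prop. 2(2), it is a circle edge of $\mathcal P$. With Prop. 2(1), this gives $\kappa\le\omega$ and $n\le\delta$.

By Props. 1 and 2, Step 2 of Alg. 2 uses at most $\delta$ moves. By Props. 3 and 4, Step 3 uses at most $2\delta(4\lceil\log_2\omega\rceil+2)$ moves. All of them are at vertices of $\mathbf\Delta$. The sequences from $\mathcal M$ and $\mathcal M'$ both end at $\mathcal J(D^*)$, or at $\mathcal J$ if $H$ is empty. Legitimate moves are reversible by Thm. 1. Adding the two lengths gives the bound, and each construction above takes polynomial time.

If neither MAG has an undirected edge, every cell with at least two vertices is active. Then no $\mathcal J(D)$ has an undirected edge, and by Props. 1 and 3 no intermediate graph has one. ∎

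*Proof of Corollaries 1 and 2.* Cor. 1 follows from Thms. 1 and 2.

Two members of $[\mathcal M]_{\mathbf W}$ differ only outside $\mathbf W$, so Thm. 2 gives the connectivity in Cor. 2(1). The vertices of any connected graph can be ordered so that consecutive ones are at distance at most three (Sekanina, 1960). This gives the listing. By connectivity, $[\mathcal M]_{\mathbf W}$ has a second member exactly when $\mathcal M$ admits a legitimate move outside $\mathbf W$, which is Cor. 2(2). ∎

### A.7. Proofs of Theorem 3 and Corollary 3

Fix one of the ladders.

**Lemma 8.** *Let $p\le q<p'\le q'$. No MAG equivalent to $\mathcal D$ or $\mathcal D_+$ has both $A_q\ast\!\!\to B_p$ and $A_{q'}\leftarrow\!\!\ast\,B_{p'}$.*

*Proof.* In $\mathcal D$ and $\mathcal D_+$, no collider path inside the ladder has non-adjacent endpoints. By Fact 3, the same holds in every equivalent MAG.

Among the four vertices, only $A_q$ and $B_{p'}$ are non-adjacent. Suppose both arrowheads are present. Then $B_pB_{p'}$ has a tail at $B_p$, and $A_{q'}A_q$ has a tail at $A_{q'}$.

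A tail at $B_p$ on $B_pA_{q'}$ would give the tail path $\langle B_p,A_{q'},A_q\rangle$, contradicting Fact 1. A tail at $A_{q'}$ on that edge would give the tail path $\langle A_{q'},B_p,B_{p'}\rangle$, with the same contradiction. So $A_q\ast\!\!\to B_p\leftrightarrow A_{q'}\leftarrow\!\!\ast\,B_{p'}$ is a collider path with non-adjacent endpoints, which is impossible. ∎

For an interval $I\subseteq\{1,\dots,k\}$, an *$I$-rung* is a rung $A_qB_p$ with $p,q\in I$. A rung is *forward* if $A_q\to B_p$ and *backward* if $A_q\leftarrow B_p$.

**Lemma 9.** *Let $G_0,\dots,G_T$ be MAGs in the MEC of $\mathcal D$ or of $\mathcal D_+$. Suppose that they have no undirected edges and that consecutive ones differ by a local move. Let $|I|=2^h$, and suppose all $I$-rungs are forward in $G_0$ and backward in $G_T$. Then at least $2^h(2+h/2)$ moves are at vertices of $\{A_q,B_q:q\in I\}$.*

*Proof.* We use induction on $h$. For $h=0$, both ends of the single rung must move. For $h>0$, split $I$ into its lower half $I_1$ and upper half $I_2$. Let $t\ge1$ be the first time at which no $I_1$-rung has an arrowhead at its $B$-end. All $I_1$-rungs are then backward in $G_t$.

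In $G_{t-1}$, some $I_1$-rung has an arrowhead at its $B$-end. By Lemma 8, every $I_2$-rung has a tail at its $A$-end in $G_{t-1}$. Move $t$ is at a $B$-vertex, so these tails remain. As there are no undirected edges, all $I_2$-rungs are forward in $G_t$.

Apply the induction hypothesis to $I_1$ on $G_0,\dots,G_t$ and to $I_2$ on $G_t,\dots,G_T$. This counts $2^h(2+(h-1)/2)$ moves. It counts no move at $A_q$ with $q\in I_2$ up to time $t$, and no move at $B_p$ with $p\in I_1$ after time $t$.

If every $A_q$ with $q\in I_2$ has moved by time $t$, we gain $2^{h-1}$ moves. Otherwise some such $A_q$ still has its original marks, so $A_q\to B_p$ in $G_t$ for every $p\in I_1$. These rungs are backward in $G_T$, so each of these $B_p$ moves after time $t$. Again we gain $2^{h-1}$ moves. The total is $2^h(2+h/2)$. ∎

*Proof of Theorem 3.* Apply Lemma 9 to each ladder with $I=\{1,\dots,k\}$. For either pair of DAGs, a sequence without undirected edges has at least
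$$ck\,(2+\tfrac12\log_2k)=\delta\,(1+\tfrac14\log_2k)$$
moves.

In every MAG equivalent to $\mathcal D_+$, each ladder vertex is an unshielded collider between the two added vertices. So no such MAG has an undirected edge, which proves (1).

By Lemma 2, the undirected skeleton of $\mathcal D$ is a MAG equivalent to $\mathcal D$ and $\mathcal D'$. By Prop. 1, it is within $\delta$ moves of each. This completes (2). ∎

*Proof of Corollary 3.* The upper bound is Thm. 2. For the lower bound, let $k$ be the largest power of two not exceeding $\min\{\omega-1,(d-2)/2\}$, and let $c=\lfloor(d-2)/(2k)\rfloor$. Then $k\ge\omega/8$ and $2ck\ge d/4$.

Pad $\mathcal D_+$ and $\mathcal D'_+$ to $d$ vertices with isolated vertices. Only ladder edges are circle edges, so cliques of circle edges have at most $k+1\le\omega$ vertices. By Thm. 3(1), the distance is at least
$$\tfrac d4\Big(1+\tfrac{\log_2\omega-3}{4}\Big)=\tfrac d{16}(1+\log_2\omega).\qquad∎$$

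### A.8. Proof of Theorem 4

Let $\Gamma$ be a digraph without loops or isolated vertices. Let $\tau$ be the least size of a vertex set that meets all its directed cycles. Computing $\tau$ is NP-hard (Karp, 1972).

Take the vertices of $\Gamma$, and add three vertices $E_e,A_e,B_e$ for each arc $e=(U,V)$. For each such arc, use the following directed edges.

- In both $\mathcal M$ and $\mathcal M'$: $U\to E_e$, $V\to E_e$, $U\to A_e$ and $V\to B_e$.
- In $\mathcal M$ only: $E_e\to A_e$ and $V\to A_e$.
- In $\mathcal M'$ only: $E_e\to B_e$ and $U\to B_e$.

In each graph, join all remaining pairs by bi-directed edges.

Consider any complete mixed graph whose edges are bi-directed except for some of the directed edges listed above. Its directed paths have at most two edges. It is ancestral exactly when, for every arc $e=(U,V)$,
$$E_e\to B_e\ \text{ implies }\ U\to B_e,\qquad E_e\to A_e\ \text{ implies }\ V\to A_e.\tag{1}$$
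Complete ancestral graphs on the same vertices are equivalent MAGs. In particular, this holds for $\mathcal M$ and $\mathcal M'$.

The set $\mathbf\Delta$ is the vertex set of the subdivision $\Gamma'$ of $\Gamma$, whose arcs are $(U,E_e)$ and $(E_e,V)$. We show that $\mathrm{dist}(\mathcal M,\mathcal M')=\delta+\tau$.

**Lower bound.** Every vertex of $\mathbf\Delta$ moves at least once. If $U$ and $E_e$ each move exactly once, then $U$ moves first. Otherwise, between the two moves, $\langle U,E_e,B_e\rangle$ is a tail path while $UB_e$ has an arrowhead at $U$, contradicting Fact 1. Likewise, the path $\langle V,E_e,A_e\rangle$ shows that if $E_e$ and $V$ each move exactly once, then $E_e$ moves first.

So the vertices that move at least twice meet every directed cycle of $\Gamma'$. Replacing each $E_e$ among them by an end of $e$ gives a set that meets every directed cycle of $\Gamma$. Hence there are at least $\tau$ of them.

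**Upper bound.** Let $\mathbf F$ be a set of $\tau$ vertices that meets all directed cycles of $\Gamma$. Proceed in three stages.

1. Give each vertex of $\mathbf F$ all the tails it has in $\mathcal M$ or $\mathcal M'$.
2. Give each vertex of $\mathbf\Delta\setminus\mathbf F$ its marks in $\mathcal M'$, in a topological order of $\Gamma'-\mathbf F$.
3. Give each vertex of $\mathbf F$ its marks in $\mathcal M'$.

Condition (1) holds throughout, and the sequence has $\delta+\tau$ moves. ∎
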